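# Second-Order Minimax Power for Estimating Equations with an Unknown Covariance Function

Claude

*Autonomous unpublished manuscript*

*Abstract:* Tests based on an estimated covariance function can match the oracle power in the limit. We determine how much power must be lost before that limit is reached. We consider a two-sided test of one coefficient in a linear model with a Gaussian response of fixed dimension $l$, a known design law and a well-conditioned covariance function. For any covariance class that is uniformly estimable at a logarithmic rate, every test can be converted into a learned weight function, and conversely. The minimax power loss therefore equals an explicit constant times the minimax efficiency loss of the weights, up to a factor $1+o(1)$ and a term $O(1/n)$. For $\nu$-Hölder functions of an unknown fixed-size set $\mathcal A$ of $p$ uniform covariates, with $\log p\le n^{1-\epsilon}$, this loss has order $n^{-\gamma}+(\log p)/n$, where $\gamma=2\nu/(2\nu+l|\mathcal A|)$. For Sobolev balls localized at the identity we find the exact constant, and two-fold cross-fitted score tests with uniformly accurate weights exceed it by a factor of at least $2^\gamma$.

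## 1 Introduction

When the covariance of a multivariate response varies with the covariates, weighting by its inverse makes tests on the mean more powerful. The weights must be learned, however, and their errors cost power.

Zhou and Zhang (2026) study a sample with $Y_i\in\mathbb R^l$ and $X_i\in\mathbb R^{p\times l}$, a sparse conditional mean, and a Hölder covariance function of an unknown active set $\mathcal A$ of covariates. They estimate this function on one half of the sample and solve penalized estimating equations on the other. Their Theorem 2 states that the resulting estimator has the oracle limit law, and their Theorem 3 compares its local power with that of a working covariance. Neither result says how fast the oracle power is approached, or how fast any other test could approach it.

We answer these questions in the following instance of their model. Let $x_i\in\mathbb R^l$ be the first row of $X_i$, and suppose that
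$$
Y_i=\theta x_i+R_i,\qquad R_i\mid X_i\sim\mathcal N_l\{0,\Sigma(X_i)\},\qquad \Sigma\in\mathcal F. \tag{1.1}
$$
The hypothesis is $H_0:\theta=0$. A test that is valid in a larger model is valid in (1.1), so our lower bounds also restrict tests that allow nuisance coefficients or non-Gaussian errors. Our upper bounds are proved for (1.1), except that Theorem 2(ii) admits an unknown sparse mean.

First-order adaptation to an unknown variance function goes back to Carroll (1982) and Robinson (1987). Recent work on choosing weights includes Young and Shah (2024) and Chaudhuri (2026). For parametric covariances, Rothenberg (1984) expanded the power of standard tests to order $1/n$. For nonparametric variances, Carroll and Härdle (1989) and Linton (1996) obtained second-order expansions for particular estimators.

The closest lower bounds are those of Golubev and Härdle (2000) and Dalalyan, Golubev and Tsybakov (2006). They found second-order minimax constants for estimation in partially linear and shift models, over Sobolev-type balls. We are not aware of a second-order bound over all tests with a nonparametric covariance, or of one that applies to a general nuisance class.

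Our main result, Theorem 1, shows that every test contains a learned weight function whose efficiency loss accounts for the power loss of the test. It is a quantitative counterpart, for tests, of the theorem of Klaassen (1987) that efficient estimation requires consistent estimation of the influence function. The correspondence has a sharp constant and holds at each $\Sigma$ separately. Section 4 uses it to obtain a minimax rate, an exact constant and the cost of cross-fitting. Assumptions and proofs are collected in the Appendix.

## 2 Model setup

### 2.1 Power loss

Fix $\alpha\in(0,1)$ and $\mu>0$. Let $N$ be standard normal with density $\phi$, and define $z$ by $P(|N|>z)=\alpha$. Put
$$
J=J_\Sigma=\mathbb E\{x^\top\Sigma(X)^{-1}x\},\qquad \theta_\Sigma=\mu/\sqrt{nJ},\qquad \pi(\mu)=P(|N+\mu|>z).
$$
The oracle Wald test, which knows $\Sigma$, has power $\pi(\mu)+O(1/n)$ at $\pm\theta_\Sigma$; see Section C.1. For a possibly randomized test $\psi$, the *power loss* and its minimax value are
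$$
\Delta_\Sigma(\psi)=\pi(\mu)-\tfrac12\big(\mathbb E_{\theta_\Sigma,\Sigma}\psi+\mathbb E_{-\theta_\Sigma,\Sigma}\psi\big),
\qquad \Delta_n^*(\mathcal F)=\inf_\psi\sup_{\Sigma\in\mathcal F}\Delta_\Sigma(\psi).
$$
The infimum is over tests with level at most $\alpha$ at every $\Sigma\in\mathcal F$. Three constants will appear:
$$
\lambda=e^{-\mu^2/2}\cosh(\mu z),\qquad \kappa=\mu e^{-\mu^2/2}\sinh(\mu z),\qquad c_*=\kappa\phi(z)=\tfrac12\mu\pi'(\mu).
$$
To cover tests with inexact size, we also define
$$
\Delta^+_\Sigma(\psi)=\Delta_\Sigma(\psi)+\lambda(\mathbb E_{0,\Sigma}\psi-\alpha).
$$
For a level-$\alpha$ test, $\Delta^+_\Sigma\le\Delta_\Sigma$.

### 2.2 Learned estimating equations

A weight function $w(X)\in\mathbb R^l$ gives the estimating equation $\sum_i w(X_i)^\top(Y_i-\theta x_i)=0$. The oracle weight is $w^*(X)=\Sigma(X)^{-1}x$. With $\|w\|_\Sigma^2=\mathbb E(w^\top\Sigma w)$, the *efficiency loss* of $w$ is
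$$
\mathcal L_\Sigma(w)=1-\frac{(\mathbb E\,w^\top x)^2}{J\|w\|_\Sigma^2}=\min_{c\in\mathbb R}\frac{\|cw-w^*\|_\Sigma^2}{J}.
$$
We set $\mathcal L_\Sigma(w)=1$ if $\|w\|_\Sigma$ is zero or infinite. This is a normalized form of the sandwich loss of Young and Shah (2024).

A *learner* is a possibly randomized map from $m$ null observations $(X_i,R_i)$ to a weight function $\hat w$. Its minimax risk is
$$
\rho_m(\mathcal F)=\inf_{\hat w}\sup_{\Sigma\in\mathcal F}\mathbb E\,\mathcal L_\Sigma(\hat w).
$$

## 3 Equivalence of testing and covariance calibration

**Theorem 1 (Equivalence).** *Under Assumptions (A1) and (A2), for every $\eta>0$ there are $C_\eta$ and $n_0$ such that the following hold for $n\ge n_0$.*

*(i) For every test $\psi$, there is a learner $\hat w$ on $n-1$ observations such that*
$$
\Delta_\Sigma^+(\psi)\ge(1-\eta)c_*\,\mathbb E\mathcal L_\Sigma(\hat w)-C_\eta/n\qquad\text{for all }\Sigma\in\mathcal F .
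$$

*(ii) For every learner $\hat w$ on $n-1$ observations, there is a test $\psi$ of size exactly $\alpha$ such that*
$$
\Delta_\Sigma(\psi)\le(1+\eta)c_*\,\mathbb E\mathcal L_\Sigma(\hat w)+C_\eta/n\qquad\text{for all }\Sigma\in\mathcal F .
$$

*In particular, if $n\rho_{n-1}(\mathcal F)\to\infty$, then $\Delta_n^*(\mathcal F)/\rho_{n-1}(\mathcal F)\to c_*$.*

The test in (ii) is a leave-one-out score test calibrated by sign flips, a device used for score tests by Hemerik, Goeman and Finos (2020). The learner in (i) is obtained by flipping the signs of the responses and recording the correlation of each sign with the decision of $\psi$. These correlations are the parameters that Chow (1961) introduced for threshold functions.

**Remark 1.** Since $\pi(\mu\sqrt{1-\rho})=\pi(\mu)-c_*\rho+O(\rho^2)$, the minimax test performs like an oracle that has discarded about $n\rho_{n-1}$ observations. This number is a deficiency in the sense of Hodges and Lehmann (1970). Part (i) also shows that a size error of order $o(\rho_{n-1})$ cannot reduce it to leading order.

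## 4 Minimax power

In this section $|\mathcal A|$, $\nu$ and $B>0$ are fixed, and $\mathcal A\subseteq\{2,\dots,p\}$. We write
$$
\zeta=\operatorname{vec}(X_{\mathcal A}),\qquad d=l|\mathcal A|,\qquad \gamma=\frac{2\nu}{2\nu+d}.
$$

### 4.1 Hölder covariance function with an unknown active set

For $\nu\in(0,1]$, let $\mathcal H$ contain all functions $\Sigma(X)=\Sigma_0(\zeta)$, over all active sets of the given size, such that
$$
\tfrac12 I\preceq\Sigma_0\preceq2I,\qquad \|\Sigma_0(\zeta)-\Sigma_0(\zeta')\|_F\le B\|\zeta-\zeta'\|^\nu .
$$

**Theorem 2 (Minimax rate).** *Suppose that (A3) holds and that $\log p\le n^{1-\epsilon}$ for a fixed $\epsilon>0$.*

*(i) We have $\Delta_n^*(\mathcal H)\sim c_*\rho_{n-1}(\mathcal H)\asymp n^{-\gamma}+(\log p)/n$.*

*(ii) Add to the mean in (1.1) a term $X_{i,-1}^\top\beta$, formed from the other rows of $X_i$, where $\beta$ is unknown, $\|\beta\|_0\le s$ and $\|\beta\|_1\le1$. There is a test of size exactly $\alpha$ whose power loss is at most $C\{n^{-\gamma}+(s+1)\log(pn)/n\}$, uniformly in $\beta$ and $\Sigma\in\mathcal H$.*

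The deficiency in (i) thus has order $n^{d/(2\nu+d)}+\log p$. For a Lipschitz covariance with five measurements and two active covariates, no test approaches the oracle power uniformly faster than $n^{-1/6}$.

The upper bounds do not recover $\mathcal A$, so they need neither the coverage condition nor the minimal signal strength used for screening by Zhou and Zhang (2026). The estimator behind them searches a finite net, and we make no claim about its computational cost.

### 4.2 The exact constant

Let $\mathcal A$ be known and let $\nu>0$ be arbitrary. Let $\{\varphi_j\}_{j\in\mathbb Z^d\setminus\{0\}}$ be the real trigonometric basis of the mean-zero functions on $[-\frac12,\frac12]^d$, and put $a_j=\|2\pi j\|^\nu$. The class $\mathcal S$ consists of the functions
$$
\Sigma=I+\sum_j\Theta_j\varphi_j(\zeta),\qquad \Theta_j=\Theta_j^\top,\qquad \sum_ja_j^2\|\Theta_j\|_F^2\le B^2,\qquad \sup_\zeta\|\Sigma-I\|_{\rm op}\le\frac1{\log n}.
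$$

**Theorem 3 (Exact constant).** *Under (A3), $\Delta_n^*(\mathcal S)\sim c_*\mathsf P\,n^{-\gamma}$, where*
$$
\mathsf P=\frac1l\Big\{\frac{(2\nu+d)B^2}{d}\Big\}^{1-\gamma}\Big\{\frac{l(l+1)\,\nu\,v_d}{(\nu+d)(2\pi)^d}\Big\}^{\gamma}
$$
*and $v_d$ is the volume of the unit ball in $\mathbb R^d$.*

### 4.3 Power lost by cross-fitting

Split the sample into a fixed number $Q\ge2$ of equal folds $\mathcal I_q$. Let $\hat\Sigma_q$ be computed from the pairs $(X_j,Y_jY_j^\top)$ with $j\notin\mathcal I_q$. A *cross-fitted score test* rejects when
$$
\Big|\sum_{q=1}^Q\sum_{i\in\mathcal I_q}x_i^\top\hat\Sigma_q(X_i)^{-1}Y_i\Big|
$$
exceeds a threshold, which may be any function of all the pairs $(X_i,Y_iY_i^\top)$. Sandwich and model-based standard errors are both allowed. For $Q=2$, this is the score version of the procedure of Zhou and Zhang (2026), with residuals computed under $H_0$.

**Theorem 4 (Cost of cross-fitting).** *Suppose that (A1) holds and that each $\hat\Sigma_q$ is accurate in the sense of Appendix A. For every $\eta>0$ and all large $n$, a cross-fitted score test satisfies*
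$$
\sup_{\Sigma\in\mathcal F}\Delta^+_\Sigma(\psi)\ge(1-\eta)c_*\rho_{n-n/Q}(\mathcal F)-C_\eta/n .
$$
*Under (A3), the ratio of the left side to $\Delta_n^*(\mathcal F)$ has lower limit at least $\{Q/(Q-1)\}^\gamma$ for $\mathcal F=\mathcal S$. For $\mathcal F=\mathcal H$, with $Q=2$ and with $p$ and the design law fixed, the ratio has upper limit at least $2^\gamma$.*

Exchanging the two halves therefore restores first-order efficiency but does not recover the second-order cost of splitting. No choice of smoother or bandwidth removes this cost, whereas the leave-one-out test of Theorem 1 avoids it.

# Appendix

## A Assumptions

The numbers $l,\alpha,\mu$ and $K\ge2$ are fixed. The dimension $p$, the design law and $\mathcal F$ may depend on $n$. Fix a positive sequence $\delta=\delta_n$ with $\delta^2\log n\to0$. An estimator $\tilde\Sigma$ is called *accurate* if its eigenvalues lie in $[1/K,K]$ and
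$$
\sup_{\Sigma\in\mathcal F}P_{0,\Sigma}\Big\{\sup_X\|\tilde\Sigma(X)-\Sigma(X)\|_{\rm op}>\delta\Big\}\le n^{-3}.
$$

**(A1)** The observations are i.i.d., and the law of $X$ is known. Further, $\|x\|\le K$, $\mathbb E\|x\|^2\ge1/K$, and every $\Sigma\in\mathcal F$ has its eigenvalues in $[1/K,K]$.

**(A2)** There is an accurate estimator based on $n-1$ null observations.

**(A3)** The observations are i.i.d. The row $x$ is independent of the other rows of $X$ and has a known symmetric law with $\|x\|\le K$ and $\mathbb E xx^\top=I$. The other entries of $X$ are independent and uniform on $[-\frac12,\frac12]$.

Below, $c$ and $C$ depend only on the fixed quantities, while $C_\eta$ may also depend on $\eta$.

## B Useful facts

Let $\varepsilon$ be uniform on $\{-1,1\}^n$. For $a\in\mathbb R^n$ and $t\ge0$, put
$$
U_a=a^\top\varepsilon,\qquad H_t(a)=\mathbb E(|U_a|-t)_+,\qquad h_t(\sigma)=\mathbb E(\sigma|N|-t)_+ .
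$$
Then $h_t'(\sigma)=2\phi(t/\sigma)$. The function $t\mapsto t\alpha+h_t(1)$ has minimum $2\phi(z)$, attained at $t=z$. We use Hoeffding's bound $P(|U_a|\ge y)\le2\exp\{-y^2/(2\|a\|^2)\}$ without further comment.

The first lemma applies Stein's method to the call function, as in El Karoui and Jiao (2009).

**Lemma 1.** *For all $a\ne0$ and $t\ge0$, $\ |H_t(a)-h_t(\|a\|)|\le C\|a\|_4^4/\|a\|^3$.*

*Proof.* By scaling and symmetry, it suffices to treat $(y-t)_+$ with $\|a\|=1$. Let $f$ be the bounded solution of
$$
f'(y)-yf(y)=(y-t)_+-\mathbb E(N-t)_+ .
$$
For a 1-Lipschitz right side, $f$, $f'$ and $f''$ are bounded by 2 (Chen, Goldstein and Shao, 2011, Lemma 2.4). Differentiating the equation shows that $f''(y)-1\{y>t\}$ has derivative $2f'+yf''$, which is bounded by $C(1+|y|)$.

Put $V_i=U_a-a_i\varepsilon_i$ and $I_i=[V_i-|a_i|,V_i+|a_i|]$. Averaging over $\varepsilon_i$ gives
$$
\mathbb E\{f'(U_a)-U_af(U_a)\}=\sum_{i:a_i\neq0}a_i^2\,\mathbb E\Big\{\frac{f'(V_i+a_i)+f'(V_i-a_i)}2-\frac1{|I_i|}\int_{I_i}f'\Big\}.
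$$
The term in braces is at most $|a_i|$ times the oscillation of $f''$ on $I_i$ in absolute value. That oscillation is at most $C|a_i|(1+|V_i|)+1\{|U_a-t|\le2|a_i|\}$. By the Berry–Esseen theorem, its mean is at most $C(|a_i|+\|a\|_3^3)$. Summing, and using $\|a\|_3^6\le\|a\|_4^4$, proves the claim. ∎

For $F:\{-1,1\}^n\to[-1,1]$ and a unit vector $u$, define
$$
\chi(F)=\mathbb E(F\varepsilon),\qquad \Gamma_{u,t}(F)=H_t(u)-\mathbb E(FU_u)+t\,\mathbb E|F| .
$$
Since $Fy-t|F|\le(|y|-t)_+$, we have $\Gamma_{u,t}\ge0$. For a nonzero vector $v$, write $\bar v=v/\|v\|$. If $v=0$, let $\bar v$ be any unit vector.

**Lemma 2.** *There are constants $C_1$ and $c_1>0$ with the following property. If $t\in[z/2,2z]$ and $g=\Gamma_{u,t}(F)+C_1\|u\|_4^4\le c_1$, then*
$$
\|\chi(F)\|\ge\phi(t),\qquad \|\bar\chi(F)-u\|^2\le(1+C\sqrt g)\,g/\phi(t).
$$

*Proof.* Write $\chi=\chi(F)$. Apply $Fy-t|F|\le(|y|-t)_+$ at $y=U_{u+v}$ and use Lemma 1. For $\|v\|\le1/2$, this gives
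$$
\chi^\top v\le\Gamma_{u,t}(F)+H_t(u+v)-H_t(u)\le g+h_t(\|u+v\|)-h_t(1)+C\|v\|^4 .
$$
Taking $v=\pm\sqrt g\,u$ yields $|\chi^\top u-2\phi(t)|\le C\sqrt g$.

Next let $\chi_\perp$ be the part of $\chi$ orthogonal to $u$. If it is nonzero, take $v=y\bar\chi_\perp$ with $y^2=g/\phi(t)$. Then
$$
y\|\chi_\perp\|\le g+\phi(t)y^2+Cy^4,
$$
so $\|\chi_\perp\|\le2(1+Cg)\sqrt{g\phi(t)}$. Finally, $\|\bar\chi-u\|\le\|\chi_\perp\|/\chi^\top u$. ∎

**Lemma 3.** *Let $V$ have fixed dimension, with $\mathbb E(e^{\|V\|/C}\mid X)\le C$, and put $f=\mathbb E(V\mid X)$. Let $\hat f$ be the least squares fit, from $m$ i.i.d. observations, over a finite set $\mathcal G$ of functions bounded by $C$. For $y\ge1$, with probability at least $1-2e^{-y}$,*
$$
\|\hat f-f\|_{L^2}^2\le C'\Big\{\min_{f'\in\mathcal G}\|f'-f\|_{L^2}^2+\frac{\log|\mathcal G|+y}{m}\Big\}.
$$

*Proof.* The variable $\|V-f'(X)\|^2-\|V-f(X)\|^2$ has mean $e=\|f'-f\|_{L^2}^2$. Its $k$th absolute moment is at most $k!\,C'^ke$ for $k\ge2$. Bernstein's inequality and a union bound place its sample mean within $e/2+C'(\log|\mathcal G|+y)/m$ of $e$, simultaneously over $\mathcal G$. Now compare $\hat f$ with the best member of $\mathcal G$. ∎

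## C Proofs

### C.1 Reduction to the signs

Fix $\Sigma$ and a sufficiently small $\eta>0$, and let $n$ be large. Expectations are taken under the null. We prove the bounds with $C\eta$ in place of $\eta$, which is equivalent.

Draw independent uniform signs $\varepsilon_i$, and from now on write $R_i=\varepsilon_iY_i$. Under the null, $(X_i,R_i)_{i\le n}$ is a null sample independent of $\varepsilon$, and $Y_i=\varepsilon_iR_i$. Define
$$
b_i=w^*(X_i)^\top R_i,\quad u=\bar b,\quad U=U_u,\quad m_1^2=\theta_\Sigma^2\sum_ix_i^\top w^*(X_i),\quad m_2=\theta_\Sigma\|b\|.
$$
The equal mixture of the alternatives $\pm\theta_\Sigma$ has likelihood ratio
$$
\Lambda=e^{-m_1^2/2}\cosh(m_2U),\qquad \mathbb E\Lambda^2\le \mathbb Ee^{m_1^2}\le C .
$$
Both $m_1^2$ and $m_2^2$ are averages of i.i.d. variables with mean $\mu^2$ and bounded moments. Hence $e_n=|m_1-\mu|+|m_2-\mu|$ satisfies $\mathbb Ee_n^2\le C/n$ and $\mathbb Ee_n^4\le C/n^2$.

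Let $\mathbb E_\varepsilon$ average over the signs only. Following the Neyman–Pearson argument of Bickel, Chibisov and van Zwet (1981), put $\psi^\circ=1\{\Lambda>\lambda\}$ and
$$
D(\psi)=\mathbb E_\varepsilon(\psi^\circ-\psi)(\Lambda-\lambda)=\mathbb E_\varepsilon|\psi^\circ-\psi||\Lambda-\lambda| .
$$
Given the design, $\mathbb E(\Lambda-\lambda)_+$ equals $M(m_1^2)$, where
$$
M(y)=\mathbb E\{e^{-y/2}\cosh(\sqrt yN)-\lambda\}_+ .
$$
This function is bounded, is smooth near $\mu^2$ because $z>0$, and satisfies $M(\mu^2)=\pi(\mu)-\lambda\alpha$. A Taylor expansion at $\mathbb Em_1^2=\mu^2$ gives
$$
\mathbb ED(\psi)=\Delta_\Sigma^+(\psi)+O(1/n), \tag{C.1}
$$
uniformly in $\psi$ and $\Sigma$. The same expansion shows that the oracle Wald test has power $\mathbb E\pi(m_1)=\pi(\mu)+O(1/n)$.

Let $G=\{e_n\le\eta^2,\ \sum_i\|R_i\|^4\le Cn\}$. Fourth-moment bounds and the Cauchy–Schwarz inequality give
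$$
P(G^c)\le C_\eta n^{-2},\qquad \mathbb E\{D(\psi)1_{G^c}\}\le C_\eta/n. \tag{C.2}
$$
These bounds persist if we intersect $G$ with the accuracy events of $O(n)$ estimators computed from $(X_i,R_i)$. We do so whenever such estimators are used.

On $G$, we have $\|b\|^2\asymp n$ and $\|u\|_4^4\le C/n$. Also $\psi^\circ=1\{|U|>t\}$, where $|t-z|\le Ce_n$. Let $E=\{\,\big||U|-t\big|\le\eta\}$. Since $\Lambda$ increases with $|U|$ and has slope $\{1+O(\eta)\}\kappa$ near $t$,
$$
|\Lambda-\lambda|=\{1+O(\eta)\}\kappa\,\big||U|-t\big|\ \text{ on }E,\qquad |\Lambda-\lambda|\ge c\eta\ \text{ on }E^c. \tag{C.3}
$$

The next two lemmas hold conditionally on the data $(X_i,R_i)$, on the event $G$.

**Lemma 4.** *Let $\tilde a$ be a unit vector with $\|\tilde a-u\|\le C\delta$, and put $F=\psi\operatorname{sign}(U_{\tilde a})$. There is $D_\eta>0$ such that, if $D=D(\psi)\le D_\eta$, then*
$$
\|\bar\chi(F)-u\|^2\le(1+C\eta)D/c_*+C_\eta/n,\qquad \mathbb E_\varepsilon|\psi-\psi^\circ|\le C\eta .
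$$

*Proof.* Let $F_1$ equal $\psi\operatorname{sign}(U)$ on $E$ and $\psi^\circ\operatorname{sign}(U)$ on $E^c$. By (C.3),
$$
\Gamma_{u,t}(F_1)=\mathbb E_\varepsilon\big\{|\psi-\psi^\circ|\,\big||U|-t\big|1_E\big\}\le(1+C\eta)D/\kappa .
$$
For small $D_\eta$, Lemma 2 gives $\|\chi(F_1)\|\ge c$ and
$$
\|\bar\chi(F_1)-u\|^2\le(1+C\eta)D/c_*+C/n .
$$

It remains to compare $F$ with $F_1$. If $|U|<z/2$, then $E^c$ occurs and $\psi^\circ=0$. If $|U|\ge z/2$, then $U$ and $U_{\tilde a}$ have the same sign unless they differ by at least $z/2$. Therefore
$$
|F-F_1|\le|\psi-\psi^\circ|1_{E^c}+2\cdot1\{|U-U_{\tilde a}|\ge z/2\}.
$$
By (C.3), the mean of the right side is at most $CD/\eta+4e^{-c/\delta^2}\le CD/\eta+n^{-2}$. Since $\mathbb EU_v^4\le3$ for unit $v$, Hölder's inequality yields
$$
\|\chi(F)-\chi(F_1)\|\le C(\mathbb E_\varepsilon|F-F_1|)^{3/4}\le C_\eta D^{3/4}+C/n .
$$
Choose $D_\eta$ so small that $C_\eta D^{3/4}\le\eta\sqrt D$. The first claim follows. The second follows from (C.3) and the Berry–Esseen bound $P_\varepsilon(E)\le C\eta$. ∎

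For a unit vector $a$, let $\psi_a$ reject for large $|U_a|$, randomizing at its critical value $t_a$ so that $\mathbb E_\varepsilon\psi_a=\alpha$.

**Lemma 5.** *If $\|a\|_4^4\le C/n$ and $\omega=\|a-u\|$, then*
$$
D(\psi_a)\le(1+C\eta)c_*\omega^2+C_\eta(\omega^4+e_n^2+1/n).
$$

*Proof.* Put $F=\psi_a\operatorname{sign}(U_a)$ and $a'=(1+\eta)a-\eta u$. Then $\|a'\|^2=1+\eta(1+\eta)\omega^2$. By Lemma 1,
$$
\mathbb E_\varepsilon FU_a=t_a\alpha+H_{t_a}(a)\ge2\phi(z)-C/n
$$
and
$$
\mathbb E_\varepsilon FU_{a'}\le z\alpha+H_z(a')\le2\phi(z)+\eta(1+\eta)\phi(z)\omega^2+C\eta^2\omega^4+C/n .
$$
Using $\eta U=(1+\eta)U_a-U_{a'}$, we obtain
$$
\mathbb E_\varepsilon FU\ge2\phi(z)-(1+\eta)\phi(z)\omega^2-C\omega^4-C_\eta/n .
$$
Also $t\alpha+H_t(u)\le2\phi(z)+Ce_n^2+C/n$. Hence
$$
\mathbb E_\varepsilon|\psi_a-\psi^\circ|\,\big||U|-t\big|\le\Gamma_{u,t}(F)\le(1+\eta)\phi(z)\omega^2+C_\eta(\omega^4+e_n^2+1/n).
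$$
With (C.3), this bounds the contribution of $E$ to $D(\psi_a)$.

For the contribution of $E^c$, the Berry–Esseen theorem gives $|t_a-z|\le C/\sqrt n$, so $|t_a-t|\le\eta/2$. On $E^c$, the two tests can therefore differ only if $|U_a-U|\ge\eta/2$. Since $\mathbb E_\varepsilon\Lambda^2\le C$ on $G$, this contribution is at most $C\exp\{-\eta^2/(16\omega^2)\}\le C_\eta\omega^4$. ∎

The last lemma makes a learner bounded and fixes its scale.

**Lemma 6.** *From a learner $\hat w$ and an accurate estimator $\tilde\Sigma$ on the same sample, one can construct a learner $w'$ with $\sup_X\|w'\|\le C$ such that, on the accuracy event,*
$$
\sup_X\|Jw'-w^*\|\le C\delta,\qquad \|Jw'-w^*\|_\Sigma^2\le(1+C\delta)J\mathcal L_\Sigma(\hat w).
$$

*Proof.* Let $\mathbb E_X$ average over a new design point, and put
$$
w_0=\frac{\tilde\Sigma^{-1}x}{\mathbb E_X(x^\top\tilde\Sigma^{-1}x)},\qquad w_1=\frac{\hat w}{\mathbb E_X(\hat w^\top x)} .
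$$
On the accuracy event, $\sup_X\|w_0-w^*/J\|\le C_2\delta$. If $\mathcal L=\mathcal L_\Sigma(\hat w)$ equals one, a condition that does not involve $\Sigma$, take $w'=w_0$.

Otherwise, $Jw_1-w^*$ is orthogonal to $w^*$ in the $\Sigma$-inner product, so its squared norm is $J\mathcal L/(1-\mathcal L)$. Set $w'=w_1$ where $\|w_1-w_0\|\le(1+K)C_2\delta$, and $w'=w_0$ elsewhere. On the accuracy event, this replacement does not increase the pointwise $\Sigma$-error, and it leaves a uniform error of at most $C\delta$. Thus
$$
\|Jw'-w^*\|_\Sigma^2\le J\min\{\mathcal L/(1-\mathcal L),\,C\delta^2\}\le(1+C\delta)J\mathcal L. \qquad ∎
$$

### C.2 Proof of Theorem 1

**Step 1: from a test to estimated scores.** Average $\psi$ over its internal randomization. Compute the accurate estimator $\tilde\Sigma$ from the first $n-1$ pairs $(X_i,R_i)$. Let $\tilde a$ be the unit vector with entries proportional to $x_i^\top\tilde\Sigma(X_i)^{-1}R_i$. On $G$, we have $\|\tilde a-u\|\le C_3\delta$.

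The vector $\bar\chi(F)$ of Lemma 4 can be computed from $(X_i,R_i)_{i\le n}$ without knowing $\Sigma$. Set $\hat a=\bar\chi(F)$ if this vector lies within $2C_3\delta$ of $\tilde a$, and set $\hat a=\tilde a$ otherwise. On $G$,
$$
\|\hat a-u\|\le\min\{\|\bar\chi(F)-u\|,\ 3C_3\delta\}.
$$
Use the first bound when $D\le D_\eta$. When $D>D_\eta$, use $9C_3^2\delta^2\le D_\eta/c_*$, which holds for large $n$. Since $b/\sqrt{nJ}=(m_2/\mu)u$, Lemma 4 and (C.2) give
$$
\mathbb E\|\hat a-b/\sqrt{nJ}\|^2\le(1+C\eta)\mathbb ED/c_*+C_\eta/n. \tag{C.4}
$$

**Step 2: from scores to a weight function.** Given $n-1$ training observations, draw a uniform index $i\in\{1,\dots,n\}$ and insert a new point $(X,r)$ at position $i$. Let $f(X,r)=\sqrt n\,\hat a_i$ for the enlarged sample. For an independent null observation $(X,R)$, the left side of (C.4) equals
$$
\mathbb E\{f(X,R)-w^*(X)^\top R/\sqrt J\}^2 .
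$$
Compute an accurate $\tilde\Sigma$ from the training observations alone, and put $\Sigma'=(1-K\delta)\tilde\Sigma(X)$. Define
$$
\hat w(X)=\Sigma'^{-1}\int r\,f(X,r)\,\mathcal N(0,\Sigma')(dr).
$$
Then $r\mapsto\hat w(X)^\top r$ is the orthogonal projection of $f(X,\cdot)$ onto the linear functions in $L^2\{\mathcal N(0,\Sigma')\}$.

On the accuracy event, $\Sigma'\preceq\Sigma(X)\preceq(1+C\delta)\Sigma'$. The density of $\mathcal N(0,\Sigma')$ is therefore at most $1+C\delta$ times that of $\mathcal N\{0,\Sigma(X)\}$. Projection is a contraction, so
$$
\mathcal L_\Sigma(\hat w)\le\|\hat w-w^*/\sqrt J\|_\Sigma^2\le(1+C\delta)\,\mathbb E_{X,R}\{f(X,R)-w^*(X)^\top R/\sqrt J\}^2 .
$$
Off that event, $\mathcal L_\Sigma\le1$. Combining this with (C.4) and (C.1) proves (i).

**Step 3: from a learner to a test.** Apply Lemma 6 to the pairs $(X_j,R_j)$ with $j\ne i$, and call the result $w'_{-i}$. Put $y_i=w'_{-i}(X_i)^\top R_i$ and $a=\bar y$, and use the test $\psi_a$. Its size is exactly $\alpha$, because $\varepsilon$ is independent of $a$ under the null.

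Since $w'_{-i}$ is independent of observation $i$,
$$
\mathbb E\|Jy-b\|^2\le(1+C\delta)nJ\,\mathbb E\mathcal L_\Sigma(\hat w)+Cn^{-2}.
$$
On $G$, we have $\|Jy-b\|\le C\delta\|b\|$ and $\|a\|_4^4\le C/n$. Consequently,
$$
\omega\le C\delta,\qquad \omega^2\le(1+C\eta)\|Jy-b\|^2/(nJ).
$$
Lemma 5, (C.1) and (C.2) now prove (ii). The final assertion follows by taking suprema over $\Sigma$ and then letting $\eta\downarrow0$. ∎

### C.3 Proof of Theorem 2

The estimation rate is familiar from sparse nonparametric regression (Yang and Tokdar, 2015). We verify it for the loss $\mathcal L$ and for sample sizes $m\in[n/2,n]$.

**Step 1: upper bound and (A2).** The Hölder entropy bound gives an $n^{-\gamma/2}$-net of $\mathcal H$ in the supremum norm, contained in $\mathcal H$, with log-cardinality at most $C(n^{1-\gamma}+\log p)$. Apply Lemma 3 with $V=RR^\top$. The fit satisfies
$$
\mathbb E\mathcal L_\Sigma(\hat\Sigma^{-1}x)\le C\,\mathbb E\|\hat\Sigma-\Sigma\|_{L^2}^2\le C\{n^{-\gamma}+(\log p)/n\}.
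$$
It also satisfies $\|\hat\Sigma-\Sigma\|_{L^2}^2\le n^{-c}$ with probability at least $1-n^{-3}$.

The difference $\hat\Sigma-\Sigma$ is a Hölder function of at most $2d$ uniform coordinates. If its supremum norm is $S$, its squared $L^2$ norm is at least $cS^{2+2d/\nu}$. Thus (A2) holds with $\delta=n^{-c'}$.

**Step 2: lower bound.** Consider $\Sigma_f=(1+f)^{-1}I$, where $f$ does not depend on $x$, has mean zero and satisfies $|f|\le1/2$. The oracle weight is $(1+f)x$.

Up to constants, $\mathcal L_{\Sigma_f}(w)$ is the squared sine of the ordinary $L^2$ angle between $w$ and this weight. The sine is a metric on lines. For two such functions $f$ and $f'$, it is at least $c\|f-f'\|_{L^2}$, because
$$
\|y(1+f)-(1+f')\|_{L^2}^2=(y-1)^2+\|yf-f'\|_{L^2}^2\qquad(y\in\mathbb R).
$$
The Kullback–Leibler divergence of the sample from the case $f=0$ is at most $Cn\|f\|_{L^2}^2$.

We apply Fano's inequality (Tsybakov, 2009, Theorem 2.5) to two families. For a small constant $c_0$, both lie in $\mathcal H$.

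For the first family, fix $\mathcal A$ and divide the cube into cells of side $h\asymp n^{-1/(2\nu+d)}$. Place in each cell either zero or a rescaled smooth mean-zero bump of height $c_0h^\nu$. The Varshamov–Gilbert lemma gives $\exp(ch^{-d})$ such functions, with squared distances of order $c_0^2h^{2\nu}$ and divergences at most $Cc_0^2h^{-d}$. Hence $\rho_m\ge cn^{-\gamma}$.

For the second family, take $f=c_0\{(\log p)/n\}^{1/2}X_{j1}$ for $j=2,\dots,p$, where $X_{j1}$ is an entry of $X$. This gives $\rho_m\ge c(\log p)/n$ once $p$ exceeds a constant. For smaller $p$, the first bound suffices. Theorem 1 now proves (i).

**Step 3: an unknown mean.** Write $M_\beta(X)=X_{-1}^\top\beta$. Here we flip the tested covariate instead of the response, as in the conditional randomization test of Candès et al. (2018). Put $x_i'=\varepsilon_ix_i$, $R_i=Y_i-M_\beta(X_i)$ and $b_i=x_i'^\top\Sigma(X_i)^{-1}R_i$. Under the null, $\varepsilon$ is independent of the $x'_i$, the responses and the other rows. The likelihood ratio has the same form as before, so (C.1), (C.2) and Lemma 5 apply, with $\eta$ now fixed.

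Divide the sample into three parts. On one part, fit $\hat M$ by least squares over an $n^{-1/2}$-net, in the $\ell_1$ norm, of the admissible $\beta$. This net has log-cardinality at most $Cs\log(pn)$. On a second part, fit $\hat\Sigma$ as in Step 1 to the outer products of $Y_i-\hat M(X_i)$. Their conditional mean is $\Sigma+(M_\beta-\hat M)(M_\beta-\hat M)^\top$, and $M_\beta-\hat M$ is bounded. Two applications of Lemma 3 give
$$
\mathbb E\|\hat M-M_\beta\|_{L^2}^2+\mathbb E\|\hat\Sigma-\Sigma\|_{L^2}^2\le Cr_n,\qquad r_n=n^{-\gamma}+(s+1)\log(pn)/n .
$$
On the third part, set $y_i=x_i'^\top\hat\Sigma(X_i)^{-1}\{Y_i-\hat M(X_i)\}$. Rotate the roles of the parts to define every $y_i$. Then $\mathbb E\|y-b\|^2\le Cnr_n$, and $\psi_{\bar y}$ has size $\alpha$.

On $G$, if $\|y-b\|\le\|b\|/2$, then $\|\bar y\|_4^4\le C/n$ and Lemma 5 applies. Otherwise we use $D\le C$. In both cases,
$$
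D\le C(\|y-b\|^2/n+e_n^2+1/n).
$$
Taking expectations proves (ii). ∎

### C.4 Proof of Theorem 3

The constant estimator $I$ is accurate with $\delta=2/\log n$. By Theorem 1, it suffices to show that $\rho_m(\mathcal S)\sim\mathsf Pm^{-\gamma}$ for $m\in[n/2,n]$. We use the method of Pinsker (1980).

Define $A$ and the shrinkage factors $k_j$ by
$$
\frac{l(l+1)}m\sum_ja_j(A-a_j)_+=B^2,\qquad k_j=(1-a_j/A)_+ .
$$
The number of $j$ with $a_j\le y$ is asymptotic to $v_d(2\pi)^{-d}y^{d/\nu}$. Summation gives $A^{d/\nu}\asymp m^{1-\gamma}$ and
$$
\frac{l(l+1)}m\sum_jk_j\sim l\,\mathsf Pm^{-\gamma}. \tag{C.5}
$$

**Step 1: upper bound.** The estimator $\hat\Theta_j=m^{-1}\sum_i(R_iR_i^\top-I)\varphi_j(\zeta_i)$ is unbiased for $\Theta_j$. Its Frobenius variance is at most $\{1+O(\delta)\}l(l+1)/m$. Hence $I+\sum_jk_j\hat\Theta_j\varphi_j$ has integrated squared Frobenius error at most
$$
\frac{B^2}{A^2}+\{1+O(\delta)\}\frac{l(l+1)}m\sum_jk_j^2=\{1+O(\delta)\}\frac{l(l+1)}m\sum_jk_j .
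$$
Project it pointwise onto the convex set $\{\|\Sigma-I\|_{\rm op}\le1/\log n\}$, and call the result $\hat\Sigma$. The error does not increase. Since $\mathbb Exx^\top=I$ and $J=l\{1+O(\delta)\}$,
$$
\mathcal L_\Sigma(\hat\Sigma^{-1}x)\le\{1+O(\delta)\}\,l^{-1}\int\|\hat\Sigma-\Sigma\|_F^2 .
$$
Together with (C.5), this gives the upper bound.

**Step 2: a prior.** Expand each $\Theta_j$ in an orthonormal basis of the symmetric matrices, which has $l(l+1)/2$ elements. For $\eta A\le a_j<A$, give the coordinates independent centered normal laws with variance
$$
\tau_j^2=(1-\eta)(2/m)(A/a_j-1).
$$
Set the other $\Theta_j$ to zero. Put $T=\sum_j\Theta_j\varphi_j$ and $\Sigma=I+\Pi(T)$, where $\Pi$ is the Frobenius projection onto $\{\|\cdot\|_{\rm op}\le1/\log n\}$.

The sum $\sum_ja_j^2\|\Theta_j\|_F^2$ has mean at most $(1-\eta)B^2$. It is a weighted sum of $\chi_1^2$ variables with weights $O(m^{\gamma-1})$, so it exceeds $B^2$ with probability at most $\exp(-c_\eta n^{1-\gamma})$.

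The entries of $T$ are Gaussian trigonometric polynomials with pointwise variance at most $C_\eta n^{-\gamma}$ and degree polynomial in $n$. A union bound on a polynomially fine grid gives
$$
\sup_\zeta\|T\|_{\rm op}\le r=n^{-\gamma/2}\log n
$$
with probability $1-O(n^{-4})$. On the intersection $\Omega$ of these two events, $\Sigma=I+T\in\mathcal S$.

The map $\Pi$ is 1-Lipschitz. Hence the likelihood is absolutely continuous in each coordinate, with Fisher information at most $\{1+O(\delta)\}m/2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for one coordinate of $\Theta_j$ below by
$$
\big[\{1+O(\delta)\}m/2+\tau_j^{-2}\big]^{-1}\ge\{1-\eta-O(\delta)\}\,2k_j/m .
$$
By (C.5), every estimator of $(\Theta_j)$ has total Bayes risk at least
$$
\{1-\eta-C\eta^{d/\nu}-o(1)\}\,l\,\mathsf Pm^{-\gamma}. \tag{C.6}
$$

**Step 3: lower bound.** Given a learner $\hat w$, apply Lemma 6 with $\tilde\Sigma=I$, and put $\hat W(\zeta)=l\,\mathbb E_X(w'x^\top\mid\zeta)$. The coordinates of $x$ are orthonormal given $\zeta$. Bessel's inequality therefore gives, on $\Omega$,
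$$
\int\|\hat W-(l/J)\Sigma^{-1}\|_F^2\le\{1+O(\delta)\}\,l\,\mathcal L_\Sigma(\hat w).
$$
Since $\int T=0$, we have $J=l+O(r^2)$ and $(l/J)\Sigma^{-1}=I-T+O(r^2)$ uniformly on $\Omega$. Thus the matrices $-\int\hat W\varphi_j$ estimate $(\Theta_j)$ with total squared error at most
$$
\{1+\eta+o(1)\}\,l\,\mathcal L_\Sigma(\hat w)+C_\eta r^4,\qquad r^4=o(n^{-\gamma}).
$$
The function $\hat W$ is bounded, so the Cauchy–Schwarz inequality shows that $\Omega^c$ contributes $O(n^{-2})$ to the Bayes risk. Comparing with (C.6) and letting $\eta\downarrow0$ completes the proof. ∎

### C.5 Proof of Theorem 4

Since $Y_iY_i^\top=R_iR_i^\top$, neither the weights nor the threshold depend on $\varepsilon$. The test therefore has the form $\psi=1\{|U_a|>t'\}$, where
$$
a=\bar y,\qquad y_i=w_q(X_i)^\top R_i\ \ (i\in\mathcal I_q),\qquad w_q=\hat\Sigma_q^{-1}x .
$$
Add to $G$ the events $\sum_{i\in\mathcal I_q}b_i^2\ge cn$, which preserves (C.2). On $G$, we have $\omega=\|a-u\|\le C\delta$, $\|a\|_4^4\le C/n$ and $\sum_{i\in\mathcal I_q}y_i^2\ge cn$.

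**Step 1: the loss controls $\omega$.** Suppose that $D\le D_\eta$, and apply Lemma 4 with $\tilde a=a$. Its second conclusion and the Berry–Esseen theorem show that $t'\in[z/2,2z]$. The function $F=\psi\operatorname{sign}(U_a)$ has $\Gamma_{a,t'}(F)=0$, so Lemma 2 gives $\|\bar\chi(F)-a\|^2\le C/n$. The first conclusion of Lemma 4 now yields
$$
\omega^2\le(1+C\eta)D/c_*+C_\eta/n. \tag{C.7}
$$
If $D>D_\eta$, then (C.7) follows from $\omega\le C\delta$.

**Step 2: $\omega$ controls the efficiency loss.** Allowing a separate scale in each fold gives, on $G$,
$$
\omega^2\ge\frac{1-C\eta}{nJ}\sum_q\min_{c\in\mathbb R}\sum_{i\in\mathcal I_q}(cy_i-b_i)^2 .
$$
Condition on the observations outside fold $q$. Write $w^*=c_qw_q+v_q$, with $v_q$ orthogonal to $w_q$ in the $\Sigma$-inner product. Then $v_q$ is bounded and $\|v_q\|_\Sigma^2=J\mathcal L_\Sigma(w_q)$. With $\xi_i=v_q(X_i)^\top R_i$, the minimum in fold $q$ equals
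$$
\sum_{i\in\mathcal I_q}\xi_i^2-\frac{\big(\sum_{i\in\mathcal I_q}\xi_iy_i\big)^2}{\sum_{i\in\mathcal I_q}y_i^2}.
$$
The products $\xi_iy_i$ are conditionally independent and centered. Hence the second term, restricted to $G$, has expectation $O(1)$. By (C.2), the first term restricted to $G$ has expectation at least $|\mathcal I_q|J\,\mathbb E\mathcal L_\Sigma(w_q)-C_\eta$. Therefore
$$
\mathbb E(\omega^21_G)\ge\frac{1-C\eta}{Q}\sum_q\mathbb E\mathcal L_\Sigma(w_q)-C_\eta/n .
$$
The average over $q$ is the risk of a randomized learner on $n-n/Q$ observations. Combining this with (C.7) and (C.1) proves the first assertion.

**Step 3: the two classes.** For $\mathcal S$, use $\rho_m\sim\mathsf Pm^{-\gamma}$ from Section C.4. For $\mathcal H$ with fixed $p$ and design law, Section C.3 gives $\rho_m\asymp m^{-\gamma}$. This forces
$$
\limsup_{m\to\infty}\rho_m/\rho_{2m-1}\ge2^\gamma,
$$
since otherwise iterating $m\mapsto2m-1$ would contradict $\rho_m\le Cm^{-\gamma}$. Taking $n=2m$ and applying Theorem 1 completes the proof. ∎

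## References

Bickel, P. J., Chibisov, D. M., and van Zwet, W. R. (1981). On efficiency of first and second order. *International Statistical Review*, 49:169–175.

Candès, E., Fan, Y., Janson, L., and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society Series B*, 80:551–577.

Carroll, R. J. (1982). Adapting for heteroscedasticity in linear models. *Annals of Statistics*, 10:1224–1233.

Carroll, R. J. and Härdle, W. (1989). Second order effects in semiparametric weighted least squares regression. *Statistics*, 20:179–186.

Chaudhuri, S. (2026). Targeted feasible generalized least squares. arXiv:2611.35281.

Chen, L. H. Y., Goldstein, L., and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.

Chow, C. K. (1961). On the characterization of threshold functions. In *Proceedings of the Symposium on Switching Circuit Theory and Logical Design*, 34–38.

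Dalalyan, A. S., Golubev, G. K., and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. *Annals of Statistics*, 34:169–201.

El Karoui, N. and Jiao, Y. (2009). Stein's method and zero bias transformation for CDO tranche pricing. *Finance and Stochastics*, 13:151–180.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

Golubev, G. and Härdle, W. (2000). Second order minimax estimation in partial linear models. *Mathematical Methods of Statistics*, 9:160–175.

Hemerik, J., Goeman, J. J., and Finos, L. (2020). Robust testing in generalized linear models by sign flipping score contributions. *Journal of the Royal Statistical Society Series B*, 82:841–864.

Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. *Annals of Mathematical Statistics*, 41:783–801.

Klaassen, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. *Annals of Statistics*, 15:1548–1562.

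Linton, O. (1996). Second order approximation in a linear regression with heteroskedasticity of unknown form. *Econometric Reviews*, 15:1–32.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 16:120–133.

Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. *Econometrica*, 55:875–891.

Rothenberg, T. J. (1984). Hypothesis testing in linear models when the error covariance matrix is nonscalar. *Econometrica*, 52:827–842.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yang, Y. and Tokdar, S. T. (2015). Minimax-optimal nonparametric regression in high dimensions. *Annals of Statistics*, 43:652–674.

Young, E. H. and Shah, R. D. (2024). Sandwich boosting for accurate estimation in partially linear models for grouped data. *Journal of the Royal Statistical Society Series B*, 86:1286–1311.

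Zhou, J. and Zhang, Z. (2026). Hypothesis testing for penalized estimating equations with cross-fitted covariance calibration. arXiv preprint, April 2026.
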